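# Privately Counting Partially Ordered Data in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pure differentially private counting of $d$-bit records whose bits respect a partial order. Joseph, Ribero, and Yu proposed a $K$-norm mechanism for this problem with running time $O(d^2)$. We give a $K$-norm mechanism that runs in time $O(d)$ after almost-linear preprocessing. On every poset, its squared error is within a factor polylogarithmic in the height of the best possible, and on narrow posets it beats theirs by a factor of nearly $d$. We also show that their sampler is not uniform, which breaks its privacy guarantee, and we give correct samplers for their norm ball.

## 1 Introduction

The noise needed for differential privacy (DP) [DMNS06] depends on which changes one record can make to a statistic. When the bits of a record respect a partial order, few changes are possible, and a good mechanism should exploit this.

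Suppose that an online course records which of $d$ lessons each student has finished, and that no lesson can be finished before its prerequisites. We want to publish the number of completions of each lesson. Joseph, Ribero, and Yu [JRY24] use the $K$-norm mechanism whose unit ball is the *poset ball*, the convex hull of the possible records and their negatives. Their main theorem (Theorem 3.15 of the arXiv version, whose numbering we follow) states that this ball can be sampled in time $O(d^2)$.

The poset ball is the smallest admissible ball, but it need not give the smallest error. If the lessons form one sequence, its total squared error is $d(d+1)/\varepsilon^2$, whereas the binary tree mechanism [DNPR10, CSS11] achieves $O(d\log^3 d/\varepsilon^2)$ in linear time. We show that linear time and nearly optimal error are attainable for every partial order.

### 1.1 Contributions

Let the poset have $d$ elements, height $h$, and width $w$.

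**A faster, nearly optimal mechanism.** Our main result is a ball that contains the poset ball and can be sampled exactly in time $O(d)$ (Theorem 3.6). It is built once, without looking at the data. This takes time $(d+m)^{1+o(1)}$ from a directed acyclic graph (DAG) with $m$ edges, or $(dw)^{1+o(1)}$ from the order matrix. For $\varepsilon\le1/3$, its squared error is within a factor $O(\log^5(2h))$ of that of the best $\varepsilon$-DP mechanism. The ratio of its error to the poset ball's error is
$$O\big(\min\{\log^5(2h),\ w^2\log^3(2h)/d\}\big)$$
(Corollary 4.2). The gain is polynomial whenever $w\le d^{1/2-\Omega(1)}$. On wider posets our ball may be worse, by at most the first term.

**A correction.** The sampler of [JRY24] is not uniform. On a five-element poset, the resulting mechanism violates $\varepsilon$-DP for every $\varepsilon$ (Theorem 4.3). Their $O(d^2)$ bound is therefore unproved.

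**Samplers for the poset ball.** For every poset, we sample the poset ball with pointwise relative error $\eta$ in time $O(d^3\log^2d\,\log(2/\eta))$, which suffices for pure DP (Theorem 4.7). The time is nearly quadratic if each element has boundedly many elements above it. For series-parallel posets, which include tree-shaped surveys, we sample exactly in time $O(\min\{d^2,hd\log^2d\})$ (Theorem 4.8). We do not obtain $O(d^2)$ for the poset ball of a general poset.

### 1.2 Related Work

Hardt and Talwar [HT10] introduced the $K$-norm mechanism. They and Bhaskara et al. [BDKT12] obtain polylogarithmically optimal error for arbitrary linear queries, using a recursion that samples general convex bodies. For posets, Theorem 3.6 gives such a guarantee in linear time. Our noise is a matrix mechanism [LMHMR15] assembled from binary tree mechanisms, and our lower bound follows the packing method of [HT10]. The new step is to match the two through chain covers. Awan and Slavković [AS21] prove that the smallest admissible ball minimizes entropy and conditional variance. These criteria differ from squared error, so there is no conflict with Corollary 4.2.

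Our coordinates for the poset ball come from the transfer map of Chappell, Friedl, and Sanyal [CFS17]. Our Markov chain extends the random-to-random shuffle of linear extensions [AST17], which Wang [W26] recently proved to mix in $O(d\log d)$ steps. The idea of telescoping the derivatives of a transport map along the paths of that shuffle appears in his proof. Here elements also move between two lists, and privacy requires pointwise mixing. We handle the first issue with a triangular transport map and the second with a theorem of Morris and Peres [MP05]. The general-purpose samplers we know of, such as [KV26], use more than $d^2$ membership queries, and a direct membership test for the poset ball takes up to order $d^2$ time.

## 2 Preliminaries

### 2.1 Differential Privacy

Two databases are *neighbors* if one is the other plus one record. A mechanism $\mathcal M$ is *$\varepsilon$-DP* if $\Pr[\mathcal M(X)\in E]\le e^\varepsilon\Pr[\mathcal M(X')\in E]$ for all neighbors $X,X'$ and all events $E$. For databases $t$ steps apart, the same holds with $e^{t\varepsilon}$. This is called *group privacy*.

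**Lemma 2.1** ([HT10]). *Let $\mathcal B\subset\mathbb R^d$ be a symmetric convex body containing $T(X)-T(X')$ for all neighbors $X,X'$. Adding noise with density proportional to $e^{-\varepsilon\|z\|_{\mathcal B}}$ to $T(X)$ is $\varepsilon$-DP. This noise is distributed as a uniform point of $\mathcal B$ times an independent Gamma variable of shape $d+1$ and rate $\varepsilon$.*

Conversely, if $z$ is such noise and $U$ is uniform on $[0,1]$, then $U^{1/d}z/\|z\|_{\mathcal B}$ is uniform on $\mathcal B$. It therefore suffices to sample the noise. Real arithmetic and draws from standard one-dimensional distributions have unit cost.

### 2.2 Partially Ordered Data

Fix a poset $(P,\preceq)$ with $d\ge2$ elements. We do not require it to have a root. If $u\prec v$, we call $u$ a *predecessor* of $v$ and $v$ a *successor* of $u$. The height $h$ and width $w$ are the largest sizes of a chain and an antichain.

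A record is the indicator vector of a *filter*, that is, an upward-closed subset of $P$. The statistic $T(X)$ is the sum of the records in $X$. The poset ball $\mathcal K$ is the convex hull of all records and their negatives. We define
$$\operatorname{err}(\mathcal M)=\sup_X\mathbb E\|\mathcal M(X)-T(X)\|_2^2,$$
with the supremum over databases of all sizes. We write $\operatorname{err}(\mathcal B)$ for the error of the mechanism in Lemma 2.1.

**Definition 2.2.** Let $c_k$ be the largest number of elements covered by $k$ chains, with $c_0=0$. Set
$$\Psi=\sum_{k\ge1}k^2(c_k-c_{k-1}).$$

Dilworth's theorem [D50] says that the fewest chains covering a poset is its width. Hence $c_k>c_{k-1}$ for $k\le w$, and $\Psi\ge w^3/3$.

## 3 A Linear-Time Mechanism

### 3.1 Tree Ball

Fix a partition of $P$ into chains $Q_1,\dots,Q_q$ of sizes $\ell_i\ge0$. Put $L=1+\lfloor\log_2h\rfloor$ and $R=\sum_i\ell_i^{1/3}$.

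**Definition 3.1.** Let $\operatorname{low}(j)$ be the largest power of two dividing $j$. On each chain $u_1\prec\dots\prec u_\ell$ of the partition, define
$$(Dz)_{u_j}=z_{u_j}-z_{u_{j-\operatorname{low}(j)}},\qquad z_{u_0}=0.$$
The map $D$ is triangular and invertible. The *tree ball* $\mathcal B$ is the unit ball of
$$\|z\|_{\mathcal B}=\frac1{LR}\sum_i\ell_i^{1/3}\sum_{v\in Q_i}|(Dz)_v|.$$

**Lemma 3.2.** *The tree ball contains $\mathcal K$, can be sampled in time $O(d)$, and has $\operatorname{err}(\mathcal B)\le2L^3R^3/\varepsilon^2$.*

*Proof.* Along a chain, a record $z$ is either zero or jumps from $0$ to $1$ at a single index $t$. In the second case, $(Dz)_{u_j}$ is $1$ if $j-\operatorname{low}(j)<t\le j$, and is $0$ otherwise. At most one $j$ qualifies for each of the $L$ possible values of $\operatorname{low}(j)$. Thus $\|z\|_{\mathcal B}\le1$, and $\mathcal K\subseteq\mathcal B$.

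For the noise $z$, the coordinates of $Dz$ are independent Laplace variables, of scale $LR/(\varepsilon\ell_i^{1/3})$ on $Q_i$. We recover $z$ from $Dz$ with one addition per element. Each $z_v$ is a sum of at most $L$ of these variables, so
$$\operatorname{err}(\mathcal B)\le\sum_{i:\,\ell_i>0}\ell_iL\cdot\frac{2L^2R^2}{\varepsilon^2\ell_i^{2/3}}=\frac{2L^3R^3}{\varepsilon^2}.\qquad\square$$

### 3.2 Choosing the Chains

It remains to make $R$ small. We use the following consequence of almost-linear minimum-cost flow.

**Lemma 3.3** ([C23]; [CGJT25, Theorem 1]). *Given a DAG with $m$ edges that generates $P$, one can find $k$ disjoint chains covering $c_k$ elements in time $(d+m)^{1+o(1)}$. A partition into $w$ chains can be found in the same time.*

**Lemma 3.4.** *A chain partition with $q<4w$ and $R^3=O(L^2\Psi)$ can be found in time $(d+m)^{1+o(1)}$ from a DAG, or $(dw)^{1+o(1)}$ from the order matrix.*

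*Proof.* In round $j=0,1,\dots$, find $2^j$ chains covering $c_{2^j}$ elements of $P$. Delete from them all elements covered in earlier rounds, and give them the indices $2^j,\dots,2^{j+1}-1$. Stop after the first round with $c_{2^j}=d$. In that round $2^j<2w$, so $q<4w$.

Round $j\ge1$ keeps at most $d-c_{2^{j-1}}$ elements. Therefore
$$\sum_i i^2\ell_i\le c_1+\sum_k(c_k-c_{k-1})\sum_{j\ge1:\,2^{j-1}<k}4^{j+1}\le23\Psi.$$
The indices $i\le q/h$ contribute at most $(q/h)h^{1/3}<4w\le4(3\Psi)^{1/3}$ to $R$. For the others, Hölder's inequality gives
$$\sum_{q/h<i\le q}\ell_i^{1/3}\le\Big(\sum_i i^2\ell_i\Big)^{1/3}\Big(\sum_{q/h<i\le q}\frac1i\Big)^{2/3}\le(23\Psi)^{1/3}(1+\ln h)^{2/3}.$$

Given the matrix, we first build a DAG with $O(dw)$ edges, as in poset mergesort [DKMRV11]. Split $P$ into halves and recursively partition each into at most $w$ chains. Join every element to its least successor, if any, in each of these chains. Merging each pair of chains finds these edges in total time $O(dw)$, and they generate the order. Lemma 3.3 then returns a partition into at most $w$ chains, completing the recursive call. There are $O(\log d)$ levels. $\square$

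### 3.3 No Mechanism Is Much Better

**Lemma 3.5.** *For $\varepsilon\le1/3$, every $\varepsilon$-DP mechanism satisfies $\operatorname{err}(\mathcal M)\ge\Psi/(2880\varepsilon^2)$.*

*Proof.* Let $M=\lceil20d/\varepsilon\rceil$. Draw a database $X$ by giving each filter an independent multiplicity, uniform on $\{1,\dots,M\}$. Put $e_v=\mathbb E(\mathcal M(X)_v-T(X)_v)^2$ and $\gamma_k=k^2/(2880\varepsilon^2)$. We claim that every antichain $W$ of size $k$ contains an element with $e_v\ge\gamma_k$.

Suppose not, and let $t=\lfloor k/(3\varepsilon)\rfloor\ge k/(6\varepsilon)$. Then $e_v<t^2/80$ on $W$. Draw a uniform subset $S\subseteq W$, and form $X_S$ by adding to $X$ exactly $t$ copies of the filter generated by $S$. This filter meets $W$ in $S$.

Given $X$ and $\mathcal M(X_S)$, guess that $v\in S$ when $\mathcal M(X_S)_v-T(X)_v>t/2$. A wrong guess requires $|\mathcal M(X_S)_v-T(X_S)_v|\ge t/2$. For each fixed $S$, the laws of $X_S$ and $X$ are within total variation distance $t/M\le1/20$. Each guess is therefore wrong with probability at most $4e_v/t^2+1/20<1/10$.

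Let $H$ be binary entropy in nats. Fano's inequality, applied to each bit, gives
$$I(S;\mathcal M(X_S)\mid X)\ge k(\ln2-H(1/10))>k/3.$$
For fixed $X$ and $S$, however, group privacy bounds the relative entropy of $\mathcal M(X_S)$ from $\mathcal M(X)$ by $\varepsilon t\le k/3$. This also bounds the mutual information, a contradiction.

By the claim and Dilworth's theorem, $\{v:e_v<\gamma_k\}$ is covered by $k-1$ chains and so has at most $c_{k-1}$ elements. The $i$th smallest $e_v$ is thus at least $\gamma_k$ whenever $c_{k-1}<i\le c_k$. Summing over $i$ and using $\operatorname{err}(\mathcal M)\ge\sum_ve_v$ finishes the proof. $\square$

Lemmas 2.1, 3.2, 3.4, and 3.5 together give our main result.

**Theorem 3.6.** *For every poset there is a ball $\mathcal B\supseteq\mathcal K$ that can be sampled exactly in time $O(d)$, after preprocessing time $(d+m)^{1+o(1)}$ from a DAG or $(dw)^{1+o(1)}$ from the order matrix. Its $K$-norm mechanism is unbiased and $\varepsilon$-DP, and*
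$$\operatorname{err}(\mathcal B)=O\big(\Psi\log^5(2h)/\varepsilon^2\big).$$
*For $\varepsilon\le1/3$, this is at most $O(\log^5(2h))$ times the error of any $\varepsilon$-DP mechanism.*

**Algorithm 1: Tree Ball Mechanism**

1. Once per poset, compute the chains of Lemma 3.4, along with $L$ and $R$.
2. For each $i$ and $v\in Q_i$, draw a Laplace variable $\zeta_v$ of scale $LR/(\varepsilon\ell_i^{1/3})$.
3. Going up each chain, set $z_{u_j}=\zeta_{u_j}+z_{u_{j-\operatorname{low}(j)}}$.
4. Release $T(X)+z$.

## 4 The Poset Ball

### 4.1 Extended Bipartitions

Following [JRY24], an *extended bipartition* $\sigma=(A,B)$ splits $P$ into two lists, or *sides*, each ordered consistently with $\preceq$. Let $\mathcal E$ be the set of extended bipartitions, and let $N=|\mathcal E|$.

A *placement* gives each element $v$ a side and a location $y_v>0$, with $y_u<y_v$ whenever $u\prec v$ lie on the same side. Apart from ties, a placement is described by an extended bipartition and $d$ positive *gaps*. These are the differences between consecutive locations on each side, starting from $0$.

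For $x\in\mathbb R^P$, let $F(x)$ be the maximum of $\sum_ux_u^+$ over chains. Let $F_v(x)$ be the same maximum over chains of predecessors of $v$, including the empty chain. Put $G(x)=F(-x)$ and $G_v(x)=F_v(-x)$.

Vectors with no zero coordinate correspond bijectively to placements. If $x_v>0$, put $v$ in $A$ at location $F_v(x)+x_v$. Otherwise, put it in $B$ at location $G_v(x)-x_v$. Then $F_v$ and $G_v$ are the largest locations of predecessors of $v$ on the two sides, or $0$ if there are none. The correspondence preserves volume because it is triangular with diagonal entries $\pm1$. Finally, define
$$z(x)_v=x_v+F_v(x)-G_v(x).$$

The next lemma is a form of the triangulation in [CFS17, JRY24].

**Lemma 4.1.** *Draw $\sigma$ uniformly from $\mathcal E$ and give it independent exponential gaps of rate $\varepsilon$. Then $z(x)$ has density proportional to $e^{-\varepsilon\|z\|_{\mathcal K}}$, and $\|z(x)\|_{\mathcal K}$ is the sum of the gaps.*

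*Proof.* The map $x\mapsto z(x)$ is triangular with unit diagonal, so it is a volume-preserving bijection. A nonnegative order-preserving function $f$ is a nonnegative combination of records with total weight $\max f$. Hence $\|z\|_{\mathcal K}$ is the minimum of $\max f+\max g$ over representations $z=f-g$ by two such functions.

One representation of $z(x)$ is $f_v=F_v+x_v^+$ and $g_v=G_v+(-x_v)^+$. Any other representation $(f',g')$ dominates it. Indeed, induction along $P$ gives $f'_v\ge F_v$ and $g'_v\ge G_v$. Either $f_v=F_v$ or $g_v=G_v$, so the common difference $f'_v-f_v=g'_v-g_v$ is nonnegative.

Thus $\|z(x)\|_{\mathcal K}=F(x)+G(x)$, which is the sum of the gaps. For each $\sigma$, the gaps are volume-preserving coordinates ranging over $(0,\infty)^d$, and the lemma follows. $\square$

**Corollary 4.2.** *For every poset and every $\varepsilon>0$, we have $\operatorname{err}(\mathcal K)\ge d^2/(4\varepsilon^2)$ and*
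$$\operatorname{err}(\mathcal B)/\operatorname{err}(\mathcal K)\le\min\{O(L^5),\ 128L^3w^2/d\}.$$

*Proof.* Condition on $\sigma$. If $v$ is the $j$th element of its list, then $z_v$ is a signed sum of at least $j$ distinct gaps, so its variance is at least $j/\varepsilon^2$. The total is at least $(|A|^2+|B|^2)/(2\varepsilon^2)\ge d^2/(4\varepsilon^2)$.

The second bound on the ratio now follows from Lemma 3.2 and $R^3\le q^2d\le16w^2d$. The first follows from Theorem 3.6, because the ratio does not depend on $\varepsilon$. $\square$

### 4.2 Sampling by Insertion Is Not Uniform

The sampler in Lemma 3.14 of [JRY24] acts on the poset with its root removed. It deletes maximal elements one at a time. It then inserts them in the reverse order, each at a uniformly chosen valid position. The number of valid positions depends on the earlier choices, and this introduces a bias.

**Theorem 4.3.** *Let $P$ consist of two disjoint chains $s\prec s'$ and $t\prec t'$ below a root. For every deletion order, Algorithm 1 of [JRY24] is not uniform on $\mathcal K$. Using it for the uniform point in Lemma 2.1 violates $\varepsilon$-DP for every $\varepsilon>0$.*

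*Proof.* The four non-root elements have $6,12,18,12,6$ extended bipartitions with $|A|=0,1,2,3,4$. Under the uniform law, $B$ is empty with probability $6/54=1/9$.

Inserting $s,t$ gives the same law as inserting $t,s$. By symmetry, only two insertion orders remain. For the order $s,s',t,t'$, the probability that $B$ is empty is
$$\frac12\cdot\frac12\cdot\frac14\Big(\frac34+\frac23+\frac12\Big)=\frac{23}{192}.$$
For the order $s,t,s',t'$, it is
$$\frac16\Big(\frac13\cdot\frac12+\frac13\cdot\frac23+\frac12\cdot\frac34\Big)=\frac{55}{432}.$$
Both exceed $1/9$, and so does any mixture of them.

For $\sigma\in\mathcal E$, the points $z(x)$ form a cone. Its generators, whose coefficients are the gaps, are the indicators of the filters generated by suffixes of $A$ and the negatives of those for $B$. Each simplex of [JRY24] is the part of $\mathcal K$ in two such cones, obtained by appending the root to either list. Their noise therefore has density $C_\sigma e^{-\varepsilon\|z\|_{\mathcal K}}$ on the cone of $\sigma$, and the computation above shows that $C_\sigma>C_{\sigma'}$ for some $\sigma,\sigma'$.

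Let $z'$ be the interior point of the cone of $\sigma'$ with all gaps equal to $1$. It has norm $5$ and is a sum of five signed records. Thus $z'=T(X)-T(X')$ for two databases five steps apart. As an open set $E$ in the cone of $\sigma$ shrinks to the origin, the ratio of the noise probabilities of $E$ and $E+z'$ tends to $e^{5\varepsilon}C_\sigma/C_{\sigma'}>e^{5\varepsilon}$. This contradicts group privacy. $\square$

### 4.3 Correct Samplers

We now construct a Markov chain on $\mathcal E$. A *marked bipartition* is a pair $(\sigma,v)$ with $v\in P$. If $v$ is deleted from $\sigma$, its *valid positions* in either list are those after all its predecessors and before all its successors. They form a nonempty interval in each list.

Suppose that $v\in A$ and that $u$ immediately follows it. To *advance* the pair, pass the mark to $u$ if $v\prec u$. Otherwise, swap $v$ and $u$ and keep $v$ marked. Either way the mark moves up one position, and the mirror-image rule undoes the step. The pairs with $v\in A$ therefore split into paths of $|A|$ pairs each, which we call *$A$-spines*.

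The marks on a spine form a chain $v_1\prec\dots\prec v_k$. Each $v_i$ is marked on one stretch of the spine, during which it visits all its valid positions in $A$.

**Definition 4.4.** The *teeth* of an $A$-spine are the pairs obtained by taking a pair on the spine and moving its marked element to a valid position in $B$. A spine together with its teeth is an *$A$-comb*. Define $B$-combs symmetrically. If a comb $C$ has $a_C$ pairs on its spine, give each of them weight $\kappa_C=1/a_C$, and give each tooth weight $\kappa_C=1/d$.

Every marked bipartition lies in exactly one $A$-comb and one $B$-comb. A comb has at most $d^2$ teeth, so its total weight $\kappa(C)$ is at most $d+1$.

**Algorithm 2: One Step from $\sigma=(A,B)$**

1. With probability $1/2$, stay at $\sigma$. Otherwise choose one of these options uniformly, staying at $\sigma$ if the required list is empty:
   - draw $v$ uniformly from $A$ and take the $A$-comb of $(\sigma,v)$;
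   - draw $v$ uniformly from $B$ and take the $B$-comb of $(\sigma,v)$;
   - draw $v$ uniformly from $P$ and take the comb in which $(\sigma,v)$ is a tooth.
2. Draw $(\sigma',v')$ from that comb with probability proportional to its weight, and move to $\sigma'$.

The move from $(\sigma,v)$ through $C$ to $(\sigma',v')$ has probability $\kappa_C(\sigma,v)\kappa_C(\sigma',v')/(6\kappa(C))$. The transition matrix $p$ is therefore symmetric, and the uniform law is stationary.

**Lemma 4.5.** *Given the order matrix, a step takes time $O(d)$. If every element has at most $\Delta\ge1$ successors, a step can be performed in time $O(\Delta^2\log^2d)$.*

*Proof.* Consider an $A$-comb. Traversing its spine takes $O(d)$ comparisons and swaps, and $B$ is fixed along the spine. The positions in $B$ of the first successor and last predecessor of $v_i$ are both nondecreasing in $i$. One scan of $B$ in each direction therefore finds the valid intervals of all the marks. We can then draw a weighted pair and walk to it.

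For the second bound, store both lists in balanced trees that support rank queries. For each element and side, also store its predecessors on that side in list order. Finding an element's valid intervals costs $O(\Delta\log d)$, and moving it costs $O(\Delta\log^2d)$. A spine has at most $\Delta+1$ stretches, each of which can be crossed in one move. $\square$

The mixing analysis rests on the following inequality, proved in Appendix A.

**Lemma 4.6.** *Let $\rho:\mathcal E\to[0,\infty)$ have average $1$, and let $\omega_C$ be its weighted average over the comb $C$. Then*
$$\sum_\sigma\rho(\sigma)\ln\rho(\sigma)\le\sum_C\sum_{(\sigma,v)\in C}\kappa_C(\sigma,v)\Big[(d+1)(\omega_C-\rho(\sigma))^++d\,\rho(\sigma)\ln^+\frac{\rho(\sigma)}{\omega_C}\Big],$$
*where logarithmic terms with $\rho(\sigma)=0$ are zero.*

**Theorem 4.7.** *For every poset and $0<\eta\le1/2$, one can sample a point whose density is within a factor $1\pm\eta$ of the uniform density on $\mathcal K$ in time*
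$$O\big(d^2\log^2d\,\log(2/\eta)\cdot\min\{d,\Delta^2\log^2d\}\big).$$
*If $3\eta<\varepsilon$, using this point in Lemma 2.1 with parameter $\varepsilon-3\eta$ gives an $\varepsilon$-DP mechanism.*

*Proof.* Fix a nonempty $S\subseteq\mathcal E$. Let $\theta_C$ be the fraction of the weight of $C$ on pairs with $\sigma\in S$. The conductance of $S$ is
$$\Phi_S=\frac1{|S|}\sum_{\sigma\in S,\ \sigma'\notin S}p(\sigma,\sigma')=\frac1{6|S|}\sum_C\kappa(C)\theta_C(1-\theta_C).$$
Lemma 4.6 with $\rho=(N/|S|)\mathbf 1_S$ gives
$$|S|\ln\frac N{|S|}\le\sum_C\kappa(C)\theta_C\Big[(d+1)(1-\theta_C)+d\ln\frac1{\theta_C}\Big].$$
Every nonzero $\theta_C$ is at least $1/(d^2+d)$. Also, $\ln(1/\theta)\le(1-\theta)(1+\ln(1/\theta))$ for $0<\theta\le1$. Hence
$$\Phi_S\ge\frac{\ln(N/|S|)}{6\Gamma},\qquad\Gamma=2d+1+d\ln(d^2+d).$$
In particular, the chain is irreducible.

Let $\Phi(u)$ be the least conductance of a set with $|S|/N\le\min\{u,1/2\}$. Theorem 1 of [MP05] applies to irreducible chains that hold with probability at least $1/2$. It gives $|Np^n(\sigma,\sigma')-1|\le\eta$ for all $\sigma,\sigma'$ once
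$$n\ge1+\int_{4/N}^{4/\eta}\frac{4\,du}{u\,\Phi(u)^2}.$$
Since $\int_0^{1/2}du/(u\ln^2(1/u))$ is finite, $n=O(\Gamma^2\log(2/\eta))$ suffices.

Start with $A$ any linear extension of $P$ and $B$ empty. Run $n$ steps, then draw the gaps and compute $z(x)$ in time $O(d^2)$. Lemmas 4.1 and 4.5 give the density and time bounds. The density error adds at most $\ln\frac{1+\eta}{1-\eta}\le3\eta$ to the privacy loss. $\square$

A poset is *series-parallel* if it is built from single elements by disjoint unions and ordinal sums. An ordinal sum places one part entirely below the other. The standard recursion for linear extensions of such posets adapts to extended bipartitions.

**Theorem 4.8.** *Given the decomposition tree of a series-parallel poset, $\mathcal K$ can be sampled exactly in time $O(\min\{d^2,hd\log^2d\})$.*

*Proof.* At each node, let $n(a)$ count the extended bipartitions with $|A|=a$, and write $b$ for the corresponding $|B|$. For an ordinal sum of two parts, the lists are concatenated, so $n(a)=\sum_{a_1+a_2=a}n_1(a_1)n_2(a_2)$. For a disjoint union, they are interleaved, so
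$$\frac{n(a)}{a!\,b!}=\sum_{a_1+a_2=a}\frac{n_1(a_1)}{a_1!\,b_1!}\cdot\frac{n_2(a_2)}{a_2!\,b_2!}.$$
Compute these tables from the leaves up. Draw $a$ at the top with probability proportional to $n(a)$, and split it recursively in proportion to the summands. Concatenating or uniformly interleaving the lists gives a uniform $\sigma$. After drawing the gaps, two passes through the tree compute all $F_v$ and $G_v$, and Lemma 4.1 applies.

Direct convolution at a node with parts of sizes $d_1,d_2$ costs $O(d_1d_2)$, and these costs sum to $O(d^2)$. For the other bound, merge adjacent nodes of the same type. A leaf then has fewer than $h$ ordinal-sum ancestors, so the depth is $O(h)$. Replacing each node by a balanced binary tree gives depth $O(h\log d)$. Each level costs $O(d\log d)$ with the fast Fourier transform. $\square$

## 5 Discussion

For $\varepsilon\le1/3$, the optimal squared error for counting partially ordered data is $\Psi/\varepsilon^2$, up to a factor polylogarithmic in the height, and linear time per release suffices to attain it. Some logarithmic gap from $\Psi/\varepsilon^2$ is necessary even for a single chain (see [HL26]), but we do not expect the exponent $5$ to be sharp. We have not optimized constants or run experiments. For small or shallow surveys, the poset ball sampled by Theorem 4.8 may well be more accurate than the tree ball. Whether every poset ball can be sampled in quadratic time remains open.

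## A Sampler Proofs

*Proof of Lemma 4.6.* On any comb, $\rho(\sigma)\le(d^2+d)\omega_C$. Both sides of the inequality are therefore continuous in $\rho$, and we may assume $\rho>0$.

**The transport map.** The functions $F$ and $G$ are convex, so
$$\mathcal D=\{(\lambda,x):F(x)<\lambda<1-G(x)\}$$
is a bounded open convex set. Up to null sets, it is divided into *cells* indexed by $\sigma\in\mathcal E$. Let $\nu$ be $(d+1)!$ times Lebesgue measure on $\mathcal D$, and define
$$\beta_{i,j}(\lambda)=(d+1)!\,\frac{\lambda^i(1-\lambda)^j}{i!\,j!},$$
with $\beta_{i,j}=0$ if an index is negative.

A point in a cell with $|A|=a$ and $|B|=b$ consists of $\lambda$, together with $a$ ordered locations in $(0,\lambda)$ and $b$ ordered locations in $(0,1-\lambda)$. So $\lambda$ has density $\beta_{a,b}$ on that cell, and each cell has mass $1$.

Regard $\rho$ as a function on $\mathcal D$ that is constant on cells. Order the coordinates with $\lambda$ first, followed by a linear extension of $P$. Let $(\lambda,x)\mapsto(\hat\lambda,\hat x)$ be the Knothe map [K57] from $\rho\nu$ to $\nu$, which matches conditional distribution functions one coordinate at a time.

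Because $\mathcal D$ is convex and $\rho>0$, each conditional density is positive on an interval. The map takes $\mathcal D$ into $\mathcal D$. Each output coordinate depends only on the corresponding input coordinate and earlier ones, and is strictly increasing and absolutely continuous in the former. The derivatives $J_0=\partial\hat\lambda/\partial\lambda$ and $J_v=\partial\hat x_v/\partial x_v$ are ratios of conditional densities. Their product is the ratio of the joint densities, so almost everywhere
$$\rho=J_0\prod_{v\in P}J_v.\tag{1}$$

**The first coordinate.** For $\sigma$ with side sizes $a,b$, define
$$\alpha_A(\sigma)=\int_0^1\hat\lambda\,\beta_{a-1,b}\,d\lambda,\qquad\alpha_B(\sigma)=\int_0^1(1-\hat\lambda)\,\beta_{a,b-1}\,d\lambda.$$
We have $\beta_{a,b}'=\beta_{a-1,b}-\beta_{a,b-1}$ and $\beta_{a,b}(1)+\int_0^1\beta_{a,b-1}=d+1$. Since $\hat\lambda$ increases from $0$ to $1$, integration by parts yields
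$$\int_{\operatorname{cell}(\sigma)}J_0\,d\nu=d+1-\alpha_A(\sigma)-\alpha_B(\sigma).\tag{2}$$
In particular, $0\le\alpha_A,\alpha_B\le d+1$. For an $A$-comb $C$, let $\alpha_C$ be the common value of $\alpha_A$ on its spine. For a $B$-comb, use $\alpha_B$.

**Telescoping along a comb.** We claim that every $A$-comb satisfies
$$\sum_{(\sigma,v)\in C}\int_{\operatorname{cell}(\sigma)}J_v\,\mathbf 1[\hat x_v>0]\,d\nu\le\alpha_C.\tag{3}$$

Let the spine have side sizes $a,b$ and marks $v_1\prec\dots\prec v_k$. Fix $\lambda$, along with $a-1$ ordered locations in $(0,\lambda)$ and $b$ ordered locations in $(0,1-\lambda)$. On the $i$th stretch, the elements other than $v_i$ have a fixed order. Assign them to the fixed locations in that order. Let $\Lambda_i$ be the set of points of $\mathcal D$ obtained by then placing $v_i$ on either side. As the fixed data vary, $\Lambda_i$ sweeps out the cells of the pairs $(\sigma,v_i)\in C$ exactly once, up to null sets.

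The coordinate $x_{v_i}$ parametrizes $\Lambda_i$, at the same speed as the location of $v_i$. All earlier coordinates are constant on $\Lambda_i$, and hence so is $\phi_i=F_{v_i}(\hat x)$. Set $\phi_{k+1}=\hat\lambda$. We show that
$$\hat x_{v_i}^+\le\phi_{i+1}-\phi_i\quad\text{on }\Lambda_i.\tag{4}$$

For $i=k$, this follows from $F(\hat x)<\hat\lambda$. For $i<k$, take $(\lambda,x)\in\Lambda_i$ and $(\lambda,x')\in\Lambda_{i+1}$. The mark passes from $v_i$ to $v_{i+1}$ when they are adjacent. So the two placements differ only in these elements, and $v_i$ occupies in the second the location that $v_{i+1}$ occupies in the first. Consequently $x$ and $x'$ agree before coordinate $v_i$, and $x_{v_i}\le x'_{v_i}$. By monotonicity,
$$\phi_i+\hat x_{v_i}^+\le F_{v_i}(\hat x')+(\hat x'_{v_i})^+\le F_{v_{i+1}}(\hat x')=\phi_{i+1},$$
which proves (4).

It follows that $\int_{\Lambda_i}J_{v_i}\mathbf 1[\hat x_{v_i}>0]\,dx_{v_i}\le\phi_{i+1}-\phi_i$. These bounds sum to at most $\hat\lambda$. Integrating over the fixed data gives $\int_0^1\hat\lambda\,\beta_{a-1,b}\,d\lambda=\alpha_C$, proving (3). The same argument with $G$ and $1-\hat\lambda$ proves (3) for $B$-combs, with $\mathbf 1[\hat x_v<0]$ in place of $\mathbf 1[\hat x_v>0]$.

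**Combining the bounds.** At almost every point of the cell of $\sigma$, all $\hat x_v$ are nonzero. For each $v$, let $C$ be the $A$-comb of $(\sigma,v)$ if $\hat x_v>0$, and its $B$-comb otherwise. The inequality $\ln u\le u-1$ gives
$$\rho\ln J_0\le\rho J_0-\rho,\qquad\rho\ln J_v\le\omega_CJ_v-\rho+\rho\ln^+(\rho/\omega_C).$$
Add these $d+1$ inequalities and integrate against $\nu$. By (1), (2), and (3),
$$\sum_\sigma\rho\ln\rho\le\sum_C\alpha_C\omega_C-\sum_\sigma\rho\,(\alpha_A+\alpha_B)+\sum_C\sum_{(\sigma,v)\in C}\rho(\sigma)\ln^+\frac{\rho(\sigma)}{\omega_C}.$$

Each $\sigma$ appears $|A|$ times on $A$-spines and $|B|$ times on $B$-spines, and the $\alpha$ of an empty side is zero. The first two terms on the right therefore equal
$$\sum_C\frac{\alpha_C}{a_C}\sum_{(\sigma,v)\in\operatorname{spine}(C)}(\omega_C-\rho(\sigma)).$$
Finally, $\alpha_C/a_C\le(d+1)\kappa_C$ on the spine, and $1\le d\,\kappa_C$ on the whole comb. Substituting these bounds proves the lemma. $\square$
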